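# One hyperplane eliminates the duality gap of the second-order-cone reformulation for strictly feasible trust-region subproblems with two cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function over the unit ball with linear cuts, under the Slater condition. For two intersecting cuts, the semidefinite programming (SDP) relaxation of the second-order-cone (SOC) reformulation may have a gap. Wang proved that splitting the feasible region by a hyperplane through the intersection of the cuts narrows this gap. We prove that, in every dimension, one suitably chosen split removes it. The hyperplane depends on the objective: it is a Lagrange multiplier of an SDP with one extra SOC constraint, built from the optimal value. If that value is unknown, $O(\log(1/\varepsilon))$ such SDPs give a split with gap at most $\varepsilon$. By contrast, on an explicit planar instance, any $k$ hyperplanes of Wang's family leave a gap of at least $2^{-17}(k+1)^{-6}$. For $m$ cuts, at most $r$ of which are active at any feasible point of the open ball, some subdivision into at most $(2m+1)^r$ cells has no gap. Some instances need exponentially many cells in $m$.

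**Keywords.** Extended trust-region subproblem, second-order-cone reformulation, semidefinite relaxation, duality gap, branching.

**2020 Mathematics Subject Classification.** 90C20, 90C22, 90C26.

## 1. Introduction

This paper concerns the extended trust-region subproblem

$$
(\mathrm{ETR}_m)\qquad
\begin{aligned}
v:=\min\ & q_0(d):=d^TQ_0d+2b_0^Td\\
\text{s.t. }& \|d\|^2\le 1,\\
& b_i^Td+c_i\ge 0,\quad i=1,\dots,m,
\end{aligned}
\tag{1}
$$

where $d\in\mathbb R^n$ and the symmetric matrix $Q_0$ is arbitrary. The *Slater condition* means that some $d$ satisfies all the constraints strictly.

Multiplying the cuts by one another and by the ball constraint gives the SOC reformulation of (1). As in [12], we call its SDP relaxation the SDPR-SOCR; it is also known as the SOC-RLT relaxation. Sturm and Zhang [11] proved that it is exact for one cut. Ye and Zhang [13] treated two cuts of which at least one must be active. Burer and Anstreicher [2] proved exactness for two parallel cuts, and Burer and Yang [5] for cuts that do not intersect inside the ball. Two intersecting cuts can produce a gap [2], and Yuan, Wang, Ai and Shuai [15] characterized when they do. Further valid inequalities for related problems are developed in [3, 8].

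The value $v$ can be computed by other means. These include enumeration of faces for fixed $m$ [1], methods based on the classical trust-region subproblem for $m=2$ [7, 9], and branch and bound [6]. Our question is how much splitting is needed before the SDPR-SOCR itself gives $v$.

Splitting combined with SOC constraints was used by Yuan, Wang, Ai and Shuai [16] for the extended Celis–Dennis–Tapia problem. Their results cover a constraint that is a product of two affine functions, whose feasible set contains both opposite wedges. Kelly, Ouyang and Yang [10] used partitions to obtain exact formulations for two other variants, including the intersection of two balls.

The closest work is that of Wang [12], who splits $(\mathrm{ETR}_2)$ by the hyperplanes

$$
(1-\beta)(b_1^Td+c_1)-\beta(b_2^Td+c_2)=0,\qquad 0<\beta<1. \tag{2}
$$

(The second cut has the opposite sign in [12].) By [12, Theorem 7], each of them strictly reduces a positive gap. Even the best $\beta$ may leave a gap [12, Example 11]. Repeated splitting gives a convergent sequence of lower bounds [12, Theorem 15], and elimination of the gap is observed numerically.

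Under the Slater condition, we prove the following.

- If $(\mathrm{ETR}_2)$ has a gap, then one hyperplane splits it into two subproblems whose smaller SDPR-SOCR value equals $v$ (Theorem 7). The construction uses $v$. Bisection gives gap at most $\varepsilon$ without knowledge of $v$ (Theorem 12).
- It is necessary to leave the family (2): on some instances, no finite number of its members eliminates the gap (Proposition 14).
- For $(\mathrm{ETR}_m)$, the gap is eliminated by a subdivision whose number of cells is bounded in terms of $m$ alone (Theorem 10). Any such bound is at least exponential in $m$ (Theorem 11).

To our knowledge these statements are new. The main step is Lemma 5, which exploits the product of one cut with the convex hull of a sublevel set of the objective.

We write $A\bullet B=\operatorname{tr}(AB)$ and index vectors of $\mathbb R^{n+1}$ from $0$. We put $J=\operatorname{diag}(1,-I)$ and $g(x)=x^TJx$. The second-order cone is $L=\{x: g(x)\ge0,\ x_0\ge0\}$, and $L^\circ$ is its interior. A vector $h$ is also regarded as the linear form $x\mapsto h^Tx$.

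## 2. Main theoretical results

### 2.1. Preliminaries

Let

$$
M_0=\begin{bmatrix}0&b_0^T\\ b_0&Q_0\end{bmatrix},\qquad
E_{00}=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
a_i=\begin{bmatrix}c_i\\ b_i\end{bmatrix}.
$$

For a finite set $A\subset\mathbb R^{n+1}$, define

$$
P(A)=\{x: a^Tx\ge0\ \text{ for all } a\in A\},\qquad
\Omega(A)=\{d:(1,d)\in L\cap P(A)\}.
$$

The SDPR-SOCR of minimizing $q_0$ over $\Omega(A)$ is

$$
(\mathrm{SP}(A))\qquad
\begin{aligned}
\rho(A):=\min\ & M_0\bullet X\\
\text{s.t. }& J\bullet X\ge0,\quad E_{00}\bullet X=1,\quad X\succeq0,\\
& Xa\in L,\quad a^TXa'\ge0\qquad(a,a'\in A).
\end{aligned}
$$

Its feasible set is compact, and we set $\rho(A)=+\infty$ if it is empty. By Farkas' lemma, every feasible $X$ satisfies

$$
Xh\in L\ \text{ and }\ h^TXh'\ge0\qquad\text{whenever } h,h' \text{ are nonnegative on } P(A). \tag{3}
$$

**Definition 1.** A *subdivision* of $(\mathrm{ETR}_m)$ is a family of finite sets $A_1,\dots,A_k$, each containing $a_1,\dots,a_m$, whose *cells* $\Omega(A_j)$ cover the feasible region and have pairwise disjoint interiors. Its *gap* is $v-\min_j\rho(A_j)\ge0$. It is *exact* if the gap is zero.

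In the lemmas below, $f(x)=x^TFx$ is any quadratic form and

$$
N=\{x\in L^\circ: f(x)<0\}.
$$

We apply them to $f_\gamma(x)=x^T(M_0-\gamma E_{00})x$, and then write $N_\gamma$ for $N$. Note that $f_v\ge0$ on $L\cap P(a_1,\dots,a_m)$.

The next three lemmas are versions of known results, with proofs included for completeness. The first is due to Ye and Zhang [13], and for $a_2=0$ to Sturm and Zhang [11].

**Lemma 2.** *Let $a_1,a_2\in\mathbb R^{n+1}$, possibly zero. Suppose that $K=L\cap P(a_1,a_2)$ meets $L^\circ$ and that $f\ge0$ on $K$. If*

$$
X\succeq0,\qquad J\bullet X\ge0,\qquad Xa_1,\,Xa_2\in L,\qquad a_1^TXa_2=0,
$$

*then $F\bullet X\ge0$.*

**Proof.** Let $U=\{a_1,a_2\}^\perp$. For $w\in U$ with $g(w)<0$, put $\kappa(w)=f(w)/g(w)$. If $x\in K$, the line $x+\mathbb Rw$ meets $L$ in a compact segment containing $x$. Its endpoints lie in $K$ and satisfy $g=0$. The function $f-\kappa(w)g$ is affine on this line and nonnegative at the endpoints. Hence $f(x)\ge\kappa(w)g(x)$.

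Let $\nu$ be the supremum of $0$ and all the numbers $\kappa(w)$. It is finite because $K$ meets $L^\circ$, and $f-\nu g\ge0$ on $K$. The same inequality holds at every $w\in U$. Indeed, if $g(w)<0$ it follows from $\kappa(w)\le\nu$, and otherwise $w$ or $-w$ lies in $K$.

Put $y_i=Xa_i/\sqrt{a_i^TXa_i}$, with $y_i=0$ if $Xa_i=0$. Then $y_1,y_2\in K$. Since $a_1^TXa_2=0$, Bessel's inequality shows that $X_0=X-y_1y_1^T-y_2y_2^T\succeq0$. Moreover $X_0a_1=X_0a_2=0$. Thus $X$ is a sum of matrices $yy^T$ with $y\in K\cup U$, and $F\bullet X\ge\nu J\bullet X\ge0$. $\square$

The second lemma combines separation with the dual form of the result of [11].

**Lemma 3.** *Let $P$ be a polyhedral cone that meets $L^\circ$ and is disjoint from $\operatorname{conv}N$. Then*

$$
f(x)=\nu g(x)+(h^Tx)(\ell^Tx)+x^TSx \tag{4}
$$

*for some $\nu\ge0$, $\ell\in L$, $S\succeq0$ and some $h$ nonnegative on $P$. In particular, if $P(A)$ meets $L^\circ$ and is disjoint from $\operatorname{conv}N_\gamma$, then $\rho(A)\ge\gamma$.*

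**Proof.** Suppose first that $N\neq\emptyset$. As $\operatorname{conv}N$ is an open convex cone, some $h\ne0$ is nonnegative on $P$ and negative on $\operatorname{conv}N$. Since $P$ meets $L^\circ$, there is $z\in L^\circ$ with $h^Tz>0$. We have $f\ge0$ on $L^\circ\cap P(h)$, hence on its closure $L\cap P(h)$. By Lemma 2 for the pair $(h,0)$,

$$
\min\{F\bullet X: X\succeq0,\ J\bullet X\ge0,\ Xh\in L,\ E_{00}\bullet X=1\}\ge0.
$$

A multiple of $zz^T+\epsilon I$ is strictly feasible for small $\epsilon>0$, so the dual optimum is attained. This gives

$$
F=y_0E_{00}+\nu J+\tfrac12(h\ell^T+\ell h^T)+Z
$$

with $y_0,\nu\ge0$, $\ell\in L$ and $Z\succeq0$, which is (4). If $N=\emptyset$, take $h=\ell=0$ and argue in the same way without the constraint $Xh\in L$. The last assertion follows from (3) and (4). $\square$

The third lemma describes $\operatorname{conv}N$ by aggregation. This description goes back to Yıldıran [14]; see Burer and Kılınç-Karzan [4] for its SOC form.

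**Lemma 4.** *Suppose that $N\ne\emptyset$. Let $\lambda$ be the least nonnegative number such that $F-tJ$ has at most one negative eigenvalue for every $t\ge\lambda$, and put $H=F-\lambda J$. Then $\{x:x^THx<0\}$ consists of two opposite open convex cones. One of them, denoted $G$, satisfies*

$$
\operatorname{conv}N=L^\circ\cap G. \tag{5}
$$

*If $\lambda>0$, then $H$ is singular.*

**Proof.** The eigenvalue condition holds for large $t$ and is closed, so $\lambda$ exists. Inertia is locally constant at a nonsingular matrix, which gives the last assertion. The form $H$ is negative on $N$, so it has exactly one negative eigenvalue. This gives the two cones.

Let $x,y\in N$ and $t\ge\lambda$. The form $F-tJ$ is negative at $x$ and at $y$, and it is not negative definite on any plane. Hence $x^T(F-tJ)y\ne0$. This number is negative for large $t$, because $x^TJy>0$. By continuity $x^THy<0$, so $x$ and $y$ lie in the same cone $G$. Thus $\operatorname{conv}N\subseteq L^\circ\cap G$.

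Conversely, let $x\in L^\circ\setminus\operatorname{conv}N$, and apply Lemma 3 to the ray through $x$. Let $W=\ell^\perp$ if $\ell\neq0$, and $W=\{y:y_0=0\}$ otherwise. Then $g\le0$ on the hyperplane $W$, so (4) gives $f-tg\ge0$ on $W$ for all $t\ge\nu$. Hence $\lambda\le\nu$. It follows that $x^THx\ge f(x)-\nu g(x)\ge0$, so $x\notin G$. $\square$

The number $\lambda$ is found by computing the real eigenvalues of $JF$ and checking the inertia of $F-tJ$ on the intervals they determine. The spectral decomposition of $H$ has the form $H=B^TB-pp^T$. Choose the sign of $p$ so that it is positive at one point of $N$, which can be found by solving a classical trust-region subproblem. Then

$$
\overline G=\{x:\|Bx\|\le p^Tx\},
$$

so membership in $\overline G$ is a single SOC constraint.

### 2.2. Eliminating the SDPR-SOCR gap of $(\mathrm{ETR}_2)$

In this subsection $(\mathrm{SP})$ means $(\mathrm{SP}(a_1,a_2))$, $v_0=\rho(a_1,a_2)$ and $K=L\cap P(a_1,a_2)$.

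The following lemma is the key to the paper. Its proof adds *infeasible* points of negative value to $X$ until the complementarity condition of Lemma 2 holds.

**Lemma 5.** *Suppose that $K$ meets $L^\circ$ and that $f\ge0$ on $K$. If $X$ is feasible for $(\mathrm{SP})$ and $Xa_1\in\operatorname{conv}N$, then $F\bullet X\ge0$.*

**Proof.** Since $N$ is a cone, $Xa_1=\sum_iy_i$ for finitely many $y_i\in N$. Let $I=\{i:a_2^Ty_i\ge0\}$. No $y_i$ lies in $K$, so $a_1^Ty_i<0$ for $i\in I$. For $0\le t\le1$ define

$$
X(t)=X+t\sum_{i\in I}\frac{y_iy_i^T}{|a_1^Ty_i|}.
$$

Then $X(t)\succeq0$, $J\bullet X(t)\ge0$ and $F\bullet X(t)\le F\bullet X$. Furthermore,

$$
X(t)a_1=(1-t)\sum_{i\in I}y_i+\sum_{i\notin I}y_i\in L,\qquad
X(t)a_2=Xa_2+t\sum_{i\in I}\frac{a_2^Ty_i}{|a_1^Ty_i|}\,y_i\in L.
$$

The number $a_2^TX(t)a_1$ is nonnegative at $t=0$. At $t=1$ it equals $\sum_{i\notin I}a_2^Ty_i\le0$. It therefore vanishes at some $t^*\in[0,1]$, and Lemma 2 gives

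$$
0\le F\bullet X(t^*)\le F\bullet X. \qquad\square
$$

Let $G_\gamma$ be the cone of Lemma 4 for $f_\gamma$. We add one SOC constraint to $(\mathrm{SP})$:

$$
(\mathrm{SP}_\gamma)\qquad
\varphi(\gamma):=\min\{M_0\bullet X:\ X\text{ is feasible for }(\mathrm{SP}),\ \ Xa_1\in\overline{G}_\gamma\}.
$$

**Proposition 6.** *Assume the Slater condition for $(\mathrm{ETR}_2)$, and let $\gamma>v_0$. Then there is $z\in\operatorname{conv}N_\gamma$ with $a_1^Tz>0$ and $a_2^Tz>0$. The problem $(\mathrm{SP}_\gamma)$ is well defined and strictly feasible. Its new constraint has a Lagrange multiplier, that is, a vector $h$ nonnegative on $G_\gamma$ such that*

$$
M_0\bullet X-h^TXa_1\ge\varphi(\gamma)\qquad\text{for all } X \text{ feasible for }(\mathrm{SP}). \tag{6}
$$

**Proof.** As $v_0<\gamma$, Lemma 3 shows that $P(a_1,a_2)$ meets the open set $\operatorname{conv}N_\gamma$. In particular $N_\gamma\ne\emptyset$, so $G_\gamma$ is defined. Moving a common point slightly towards a Slater point gives $z$. By (5), $z\in L^\circ\cap G_\gamma$, so a multiple of $zz^T+\epsilon I$ is strictly feasible for small $\epsilon>0$. The value $\varphi(\gamma)$ is finite by compactness, and Lagrange duality gives $h$. $\square$

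We can now state the main result.

**Theorem 7.** *Assume the Slater condition for $(\mathrm{ETR}_2)$, and let $\gamma>v_0$.*

1. *If $\gamma\le v$, then $\varphi(\gamma)\ge v$. If $\gamma>v$, then $\varphi(\gamma)\le v$. In particular, $v\ge\gamma$ if and only if $\varphi(\gamma)\ge\gamma$.*
2. *Let $\gamma\le v$, and let $h$ be any multiplier as in Proposition 6. Then the hyperplane $h^T(1,d)=0$ passes through the interior of the feasible region, and*

$$
\rho(a_1,a_2,h)\ge v,\qquad \rho(a_1,a_2,-h)\ge\gamma.
$$

*Consequently, if $v>v_0$, the choice $\gamma=v$ gives one hyperplane that eliminates the gap:*

$$
\min\{\rho(a_1,a_2,h),\ \rho(a_1,a_2,-h)\}=v. \tag{7}
$$

**Proof.** (1) Let $\gamma\le v$, so that $N_\gamma\subseteq N_v$. Let $X$ be feasible for $(\mathrm{SP}_\gamma)$, and let $X^\circ$ be strictly feasible. For $0<\epsilon<1$, the matrix $X_\epsilon=(1-\epsilon)X+\epsilon X^\circ$ is feasible for $(\mathrm{SP})$ and satisfies

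$$
X_\epsilon a_1\in L^\circ\cap G_\gamma=\operatorname{conv}N_\gamma\subseteq\operatorname{conv}N_v.
$$

Lemma 5 with $f=f_v$ gives $M_0\bullet X_\epsilon\ge v$. Letting $\epsilon\to0$ proves $\varphi(\gamma)\ge v$.

Now let $\gamma>v$, and let $x^*=(1,d^*)$ with $d^*$ optimal for (1). Then $x^*\in L$ and $f_\gamma(x^*)<0$, so $x^*\in\overline{N}_\gamma\subseteq\overline{G}_\gamma$. Hence $x^*x^{*T}$ is feasible for $(\mathrm{SP}_\gamma)$, and $\varphi(\gamma)\le v$.

(2) Let $\hat X$ solve $(\mathrm{SP})$. By (6) and part (1),

$$
h^T\hat Xa_1\le v_0-v<0.
$$

The constraints of $(\mathrm{SP})$ give $\hat Xa_1\in K$, and $K$ is the closure of its interior. So $h$ is negative at some interior point of $K$. In particular $h\neq0$, and therefore $h$ is positive on the open cone $G_\gamma$. This cone contains the interior point $z$ of $K$ from Proposition 6. Thus $h$ takes both signs in the interior of $K$, which proves the first claim.

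Every $X$ feasible for $(\mathrm{SP}(a_1,a_2,h))$ satisfies $h^TXa_1\ge0$. By (6) and part (1),

$$
\rho(a_1,a_2,h)\ge\varphi(\gamma)\ge v.
$$

The cone $P(a_1,a_2,-h)$ meets $L^\circ$ and is disjoint from $G_\gamma\supseteq\operatorname{conv}N_\gamma$. Lemma 3 gives $\rho(a_1,a_2,-h)\ge\gamma$.

Finally, one of the two cells contains $d^*$, so the minimum in (7) is at most $v$. For $\gamma=v$ we obtain equality. $\square$

**Remark 8.** Under the hypotheses of [12, Theorem 7], and with the same number of subproblems, (7) replaces the conclusion "$>v_0$" by "$=v$". No uniqueness or nondegeneracy of the minimizer is needed. The statement concerns the smaller of the two bounds. We do not claim that each relaxation is tight on its own cell, or that one hyperplane works for all objectives.

### 2.3. Eliminating the SDPR-SOCR gap of $(\mathrm{ETR}_m)$

For more cuts, we project onto the facets along a null vector of $H$ and use induction. Passing to faces is familiar from enumerative methods such as [1]. Here we must also carry the certificates back from the facets to the cells.

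Call a polyhedral cone $C$

- *of type (a)* if $C\cap\operatorname{conv}N=\emptyset$;
- *of type (b)* if, for some $\nu\ge0$, the form $f-\nu g$ is a positive semidefinite form plus finitely many products of two linear forms that are nonnegative on $C$.

**Lemma 9.** *Let $P=P(a_1,\dots,a_m)\subseteq\mathbb R^{n+1}$, where $n\ge0$. Suppose that at most $r$ of the inequalities are active at any point of $P\cap L^\circ$, and that $f\ge0$ on $P\cap L$. Then $P$ is a union of at most $(2m+1)^r$ polyhedral cones with pairwise disjoint interiors, each of type (a) or (b).*

**Proof.** We may delete any $a_j$ that is zero or a positive multiple of another. We use induction on $r$.

If $P$ is of type (a), there is nothing to prove. This covers $r=0$. In that case $P\cap L^\circ$ is open and closed in $L^\circ$, so either it is empty, or it equals $L^\circ$ and $N=\emptyset$. Assume from now on that $P$ meets $\operatorname{conv}N$, and take $\lambda,H,G$ from Lemma 4.

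*Step 1: a direction.* The set $P\cap G\cap L$ is nonempty, and each of its points satisfies $0\le f(x)<\lambda g(x)$. Hence $\lambda>0$, and the convex set $P\cap G$ meets $L^\circ$ but not $\partial L$. Therefore

$$
P\cap G\subseteq L^\circ. \tag{8}
$$

Choose $e\neq0$ with $He=0$. Then $G+\mathbb Re=G$.

We claim that $g(e)\le0$. Otherwise, fix $x\in G$. For small $\tau>0$, the Gram matrix of $H-\tau J$ on the pair $x,e$ has negative diagonal and determinant

$$
\tau g(e)|x^THx|+O(\tau^2)>0.
$$

So $F-(\lambda+\tau)J$ has two negative eigenvalues, contrary to the definition of $\lambda$.

*Step 2: projection onto the facets.* For $u\in\{e,-e\}$ put

$$
P_u=\{x\in P:u^TJx\le0\},\qquad I_u=\{j:a_j^Tu<0\}.
$$

The cones $P_e$ and $P_{-e}$ cover $P$ and have disjoint interiors. We shall use the identity

$$
g(x)-g(x+tu)=t\,\bigl(-2u^TJx-t\,g(u)\bigr). \tag{9}
$$

Suppose that $I_u=\emptyset$ and $x\in P_u\cap G$. Then $x+tu\in P\cap G\subseteq L^\circ$ for all $t\ge0$. By (9), this forces $g(u)=u^TJx=0$. That is impossible, because $g$ is negative definite on the $J$-orthogonal complement of $x\in L^\circ$. So if $I_u=\emptyset$, then $P_u$ misses $G$ and is of type (a). Since $P$ meets $G$, this happens for at most one $u$.

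Suppose that $I_u\ne\emptyset$. For $j\in I_u$ define

$$
V_j=a_j^\perp,\qquad P_j=P\cap V_j,\qquad t_j(x)=\frac{a_j^Tx}{|a_j^Tu|},\qquad \pi_jx=x+t_j(x)u.
$$

The map $\pi_j$ is a linear projection onto $V_j$. The *lift* of a polyhedral cone $C'\subseteq P_j$ is $\{x\in P_u:\pi_jx\in C'\}$.

The lift of $P_j$ is the part of $P_u$ on which $t_j$ is smallest among the distinct linear forms $t_i$, $i\in I_u$. These lifts therefore cover $P_u$ and have disjoint interiors. Cones with disjoint interiors in $V_j$ also have lifts with disjoint interiors.

If the lift of $C'$ contains a point $x\in G$, then $\pi_jx\in C'\cap G\subseteq L^\circ$ by (8). Hence a cone that misses $L^\circ$ has a lift of type (a).

*Step 3: subdividing a facet.* If $P_j$ misses $L^\circ$, we leave it undivided. Otherwise $g$ has signature $(1,n-1)$ on $V_j$. In suitable linear coordinates, $L\cap V_j$ is then the standard second-order cone and $g|_{V_j}$ is its quadratic form. The induction hypothesis applies to $P_j$, with $m-1$ inequalities of which at most $r-1$ are active. It gives at most $(2m-1)^{r-1}$ cones of type (a) or (b) relative to $V_j$.

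Consider one of these cones that is of type (a) and meets $L^\circ$. Lemma 3 gives a representation (4) on $V_j$. If $\ell=0$, the cone is of type (b). Otherwise we split it by the sign of $\ell$. The part where $\ell\ge0$ is of type (b), and the part where $\ell\le0$ misses $L^\circ$.

Thus $P_j$ is divided into at most $2(2m-1)^{r-1}$ cones, each of which misses $L^\circ$ or is of type (b) in $V_j$.

*Step 4: lifting a certificate.* Let $C'\subseteq P_j$ be of type (b) in $V_j$ with multiplier $\nu$, and let $C$ be its lift. If $C$ misses $G$, it is of type (a). Otherwise there is $y\in C'\cap G\subseteq L^\circ$, and

$$
\nu g(y)\le f(y)<\lambda g(y).
$$

Hence $\nu<\lambda$. Now $f(x)-\nu g(x)=x^THx+(\lambda-\nu)g(x)$ and $Hu=0$. By (9), for all $x\in\mathbb R^{n+1}$,

$$
(f-\nu g)(x)=(f-\nu g)(\pi_jx)+(\lambda-\nu)\,t_j(x)\,\bigl(-2u^TJx-g(u)\,t_j(x)\bigr).
$$

The first term inherits the required representation from $C'$. Both linear factors of the second term are nonnegative on $C$. So $C$ is of type (b).

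Since $I_e$ and $I_{-e}$ are disjoint, the total number of cones is at most

$$
2m(2m-1)^{r-1}+1\le(2m+1)^r. \qquad\square
$$

**Theorem 10.** *Assume the Slater condition for $(\mathrm{ETR}_m)$. Suppose that at most $r$ cuts are active at any feasible point with $\|d\|<1$. Then there is an exact subdivision, depending on the objective, with at most $(2m+1)^r$ cells. In particular, $(2m+1)^m$ cells suffice in every dimension.*

**Proof.** Apply Lemma 9 to $f_v$, and discard the cones that miss $L^\circ$. The remaining cones are closed and cover $P\cap L^\circ$. They therefore cover its closure, which is $P\cap L$ by the Slater condition. Write them as $P(A_j)$ with $A_j\supseteq\{a_1,\dots,a_m\}$. We have $\rho(A_j)\ge v$, by Lemma 3 for type (a) and by (3) for type (b). $\square$

The number of cells must grow with $m$, and the exponent $r$ cannot be replaced by a number smaller than $r/2$ when $r$ is even.

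**Theorem 11.** *For all integers $k\ge1$ and $q\ge5$, there is an instance satisfying the Slater condition, with $n=r=2k$ and $m=kq$, whose exact subdivisions all have at least*

$$
(q/4)^k=\left(\frac m{2r}\right)^{r/2}
$$

*cells. For $q=8$ this number is $2^{m/8}$.*

**Proof.** Let the cuts describe the product of $k$ regular $q$-gons, each centered at the origin with circumradius $1/(2\sqrt k)$. Let $q_0(d)=-\|d\|^2$. All $q^k$ vertices have norm $1/2$, and $v=-1/4$. It suffices to show that $\rho(A)<v$ whenever $\Omega(A)$ contains more than $2^n=4^k$ vertices.

Among the nonempty sets $T$ of vertices in $\Omega(A)$ with $|T|>2^{\dim\operatorname{aff}T}$, choose a minimal one. Then $|T|\ge2$. An affine function that is not identically zero on $T$ vanishes on fewer than half of its points. Otherwise its zeros in $T$ would form a smaller set with the same property.

Let $X_0$ be the average of $(1,d)(1,d)^T$ over $d\in T$. Take distinct $d',d''\in T$, and put

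$$
w=(0,d'-d''),\qquad X=X_0+\epsilon ww^T.
$$

If $a\in A$ vanishes at $(1,d)$ for all $d\in T$, then $Xa=0$. For any two of the remaining vectors $a,a'\in A$, some point of $T$ makes both positive. Hence $X_0a\in L^\circ$ and $a^TX_0a'>0$. Also $J\bullet X_0=3/4$. So $X$ is feasible for $(\mathrm{SP}(A))$ when $\epsilon>0$ is small, and

$$
M_0\bullet X=v-\epsilon\|d'-d''\|^2<v. \qquad\square
$$

## 3. An algorithm and an example

### 3.1. Computing the hyperplane for $(\mathrm{ETR}_2)$

Theorem 7(1) decides whether $v\ge\gamma$ by one SDP with three SOC constraints. In particular, if a feasible point $d$ has $q_0(d)>v_0$, then $(\mathrm{SP}_{q_0(d)})$ decides whether $d$ is globally optimal. If it is, the multiplier gives the exact split (7). When no candidate is available, we use bisection. The SDPs and eigenvalue problems are assumed to be solved exactly.

**Algorithm 1.** *Input:* the data of $(\mathrm{ETR}_2)$ and a tolerance $\varepsilon>0$.

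**Step 1.** Solve $(\mathrm{SP})$, and let $(1,\hat d)$ be the first column of an optimal matrix. Set $\gamma_-=v_0$, $\gamma_+=q_0(\hat d)$ and $h=0$, which stands for no split.

**Step 2.** If $\gamma_+-\gamma_-\le\varepsilon$, output $h$ and stop.

**Step 3.** Set $\gamma=(\gamma_-+\gamma_+)/2$, compute $\overline G_\gamma$, and solve $(\mathrm{SP}_\gamma)$.

**Step 4.** If $\varphi(\gamma)\ge\gamma$, set $\gamma_-=\gamma$ and let $h$ be a multiplier as in Proposition 6. Otherwise set $\gamma_+=\gamma$. Return to Step 2.

**Theorem 12.** *Assume the Slater condition for $(\mathrm{ETR}_2)$, and let $0<\varepsilon<\|Q_0\|_2$. Algorithm 1 executes Step 3 at most $\lceil\log_2(\|Q_0\|_2/\varepsilon)\rceil$ times, and its output satisfies*

$$
v-\varepsilon\le\min\{\rho(a_1,a_2,h),\ \rho(a_1,a_2,-h)\}\le v.
$$

**Proof.** The constraints of $(\mathrm{SP})$ imply that $\hat d$ is feasible, so initially $\gamma_-\le v\le\gamma_+$. Let $D$ be the lower right $n\times n$ block of the optimal matrix. Then $D-\hat d\hat d^T$ is positive semidefinite with trace at most $1$. The initial interval therefore has length

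$$
-Q_0\bullet(D-\hat d\hat d^T)\le\|Q_0\|_2.
$$

Every tested level exceeds $v_0$. By Theorem 7(1), each iteration halves the interval and keeps $v$ in it. By Theorem 7(2), both bounds $\rho(a_1,a_2,\pm h)$ are always at least $\gamma_-$. $\square$

### 3.2. An instance on which the hyperplanes (2) do not suffice

**Example 13.** Let $n=2$, take the cuts $d_1\ge0$ and $d_2\ge0$, and let

$$
Q_0=-\begin{bmatrix}2&1/2\\1/2&1\end{bmatrix},\qquad b_0=\begin{bmatrix}1\\1/2\end{bmatrix}.
$$

Direct expansion gives

$$
\begin{aligned}
q_0(d)&=(2d_1+d_2)(1-d_1-d_2)+2d_1d_2\\
&=(1-\|d\|^2)+(1-d_1)(d_1+d_2-1).
\end{aligned}
\tag{10}
$$

By (3), the first identity shows that the SDPR-SOCR bound is nonnegative on the cell $d_1+d_2\le1$. The second does the same on the cell $d_1+d_2\ge1$, because $(1,-1,0)\in L$. Since $q_0(0)=0$, we have $v=0$, and the line $d_1+d_2=1$ gives an exact subdivision.

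In this example the hyperplanes (2) are lines through the origin, and they divide the quarter disc into sectors.

**Proposition 14.** *In Example 13, every subdivision by $k\ge0$ hyperplanes of the form (2) has gap at least $2^{-17}(k+1)^{-6}$.*

**Proof.** Put

$$
\eta=\frac1{32(k+1)^2},\qquad\delta=\frac\eta{2(k+1)},\qquad\tau=\tan\delta.
$$

The lines divide the angular interval $[0,\eta]$ into at most $k+1$ parts. So one cell contains a sector with angles $[\theta-\delta,\theta+\delta]\subseteq[0,\eta]$.

Let $u=(\cos\theta,\sin\theta)$ and $w=(-\sin\theta,\cos\theta)$. In the orthonormal coordinates $(x_0,u^Td,w^Td)$, this sector is described by $a_\pm=(0,\tau,\pm1)$. In the same coordinates, let

$$
Y=\begin{bmatrix}1+\tau^2/3&s&0\\ s&1&0\\0&0&\tau^2/3\end{bmatrix},\qquad s=\sqrt{1+\tau^2/9}.
$$

Then

$$
Y\succeq0,\qquad J\bullet Y=0,\qquad Ya_\pm=\tau(s,1,\pm\tau/3)\in L,\qquad a_+^TYa_-=\tfrac23\tau^2.
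$$

Thus $Y/Y_{00}$ is feasible for the relaxation of the sector. By (3), it is also feasible for the relaxation of the cell.

We have $s-1\le\tau^2/18$, $\|2b_0\|=\sqrt5\le9/4$ and $Q_0\preceq-\frac34I$. The second identity in (10) gives $q_0(u)\le\theta^3/2$. Hence

$$
M_0\bullet Y=q_0(u)+2(s-1)b_0^Tu+\frac{\tau^2}3w^TQ_0w
\le\frac{\eta^3}2+\frac{\tau^2}8-\frac{\tau^2}4
\le-\frac{\eta^3}2,
$$

where the last step uses $\tau^2/8\ge\delta^2/8=\eta^3$. Since $Y_{00}\le2$, the bound on this cell is at most $-\eta^3/4=-2^{-17}(k+1)^{-6}$. $\square$

Algorithm 1 of [12] adds one hyperplane of the form (2) per iteration. On Example 13 its lower bounds therefore never reach $v$. Bringing them within $\varepsilon$ of $v$ requires at least $(2^{17}\varepsilon)^{-1/6}-1$ hyperplanes, however these are chosen from (2).

## 4. Conclusion

Under the Slater condition, a positive SDPR-SOCR gap of $(\mathrm{ETR}_2)$ is eliminated by one objective-dependent hyperplane. This hyperplane is the multiplier of one additional SOC constraint, formed at the optimal level. Hyperplanes through the intersection of the cuts cannot always achieve this, in any finite number. For $m$ cuts, an exact subdivision exists with a number of cells bounded independently of the dimension. Our bounds on the worst-case number are $2^{\Omega(m)}$ and $2^{O(m\log m)}$, and we leave its precise growth open.
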